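\documentclass[aps,prl,reprint,a4paper,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Minimum vertex covers on locally Poisson random hypergraphs:\\
how far the leaf removal threshold can be moved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study minimum vertex covers on inhomogeneous random $\alpha$-uniform
hypergraphs whose subgraph counts agree, to leading order, with those of the
Erd\H{o}s-R\'enyi hypergraph of average degree $c$. For $c\le e/(\alpha-1)$,
leaf removal leaves a core of vanishing density in every such ensemble. For
$\alpha\ge3$ and $c>e/(\alpha-1)$, we prove that a minimum cover exceeds a
maximum matching by an extensive amount, with a lower bound that does not
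depend on the ensemble. Thus no ensemble of this class, even an
$\alpha$-partite or a spatially coupled one, improves the threshold of leaf
removal. In contrast, for $\alpha=2$ and every $c$ we construct an ensemble of
the class whose core has vanishing density. As an application, when $np^2$
tends to a positive constant $c$, the triangle covering and packing numbers of
$G(n,p)$ are asymptotically equal if and only if $c\le e/2$.
\end{abstract}

\maketitle

An algorithm for an NP-hard problem is especially valuable when it can certify
its own answer. For the minimum vertex cover problem (min-VC) on a hypergraph
$G$, the simplest certificate is a matching, that is, a family of disjoint
edges. The size $\tau(G)$ of a minimum cover is at least the size $\nu(G)$ of a
maximum matching, and by K\H{o}nig's theorem the two are equal on bipartite
graphs. The leaf removal algorithm builds a cover and a matching of the same
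size step by step, until it is stopped by a leafless part called the core.

On random instances this algorithm has a phase transition. On
Erd\H{o}s-R\'enyi graphs an extensive core appears at the average degree
$c=e$~\cite{ks,bg}, where the replica symmetric (RS) solution of the min-VC
also loses its stability~\cite{wh}. Takabe and Hukushima~\cite{th} carried this
picture over to random $\alpha$-uniform hypergraphs. They located the
instability at $c_*=e/(\alpha-1)$ by the replica method, found the same point
for leaf removal with $\alpha=3$, and remarked that the relation between the
two depends on the type of random graph. Later studies treated set
packing~\cite{lr}, linear programming~\cite{th2}, and other degree
distributions and removal rules~\cite{th3,co}. For the hypergraph formed by the
triangles of $G(n,p)$, Kahn and Park~\cite{kp} proved that $\tau\sim\nu$ up to
the percolation threshold $c=1/2$. A threshold computed on a tree, however,
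need not be a real barrier. Spatial coupling changes the global geometry of an
ensemble while keeping its local structure, and it raises the thresholds of
peeling algorithms in coding~\cite{kru}, XOR-SAT~\cite{hmu} and
hashing~\cite{wa} up to their static limits.

In this Letter, we determine how far $c_*$ can be moved by a change of geometry
within the class of inhomogeneous random hypergraphs. The answer depends on the
edge size. For $\alpha=2$ the threshold can be pushed to infinity. For
$\alpha\ge3$ it cannot be moved at all, because above $c_*$ no matching comes
close to the size of a cover.

Let us fix $\alpha\ge2$ and $c>0$, and put $\gamma=(\alpha-1)!\,c$. An ensemble
is specified by a standard measure space $(\cX,\lambda)$ of total mass $N$ and
a symmetric measurable function $\kappa:\cX^\alpha\to[0,1]$. The vertices of
$G$ are the points of a Poisson process of intensity $\lambda$. Given them,
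each $\alpha$-set $a$ is an edge independently with probability $\kappa(x_a)$,
where $x_a$ lists its positions. The mean number of labeled copies of a finite
$\alpha$-uniform hypergraph $F$ is
\[
m(F)=\int\prod_{a\in E(F)}\kappa(x_a)\prod_{i\in V(F)}\lambda(dx_i).
\]
We call a sequence of ensembles with $N\to\infty$ \emph{locally Poisson} with
average degree $c$ if, for every connected $F$,
\begin{equation}
\frac{m(F)}{N}\to
\begin{cases}
\gamma^{|E(F)|}&\text{if $F$ is a hypertree},\\
0&\text{otherwise}.
\end{cases}
\label{eq:lp}
\end{equation}
Here a hypertree is a hypergraph whose incidence graph is a tree. The choice
$\kappa=\gamma/N^{\alpha-1}$ gives the ensemble of Ref.~\cite{th}, with a
Poisson number of vertices.

For $\alpha\ge3$, two conditions suffice for Eq.~(\ref{eq:lp}). The first is
that the integral of $\kappa$ over $\alpha-1$ variables is uniformly bounded
and tends to $\gamma$ in $\lambda/N$-measure. The second is that its integral
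over $\alpha-j$ variables tends to zero uniformly for $2\le j<\alpha$. Indeed,
a hypertree can be integrated one pendant edge at a time. In any other $F$, the
last edge of a shortest cycle contributes a factor $o(1)$, and each further
edge contributes a bounded factor. These conditions cover balanced
$\alpha$-partite ensembles, and spatially coupled chains whose length and
number of vertices per window both diverge.

As in Ref.~\cite{th}, a leaf is an edge with at least $\alpha-1$ vertices of
degree one. A leaf step covers a vertex of largest degree in a leaf and deletes
all edges meeting the leaf. It lowers both $\tau$ and $\nu$ by exactly one, so
it preserves the gap
\[
\Gamma=\tau-\nu\ge0 .
\]
Two leaves that meet delete the same edges, and steps at disjoint leaves
commute. Hence the core, formed by the edges that finally remain, does not
depend on the order of the steps. The RS cover ratio of Ref.~\cite{th} is
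\begin{equation}
x_c(c)=1-q(c)\left(1+\frac{W((\alpha-1)c)}{\alpha}\right),
\label{eq:rs}
\end{equation}
where $W$ is the Lambert function and $q(c)=\exp[-W((\alpha-1)c)/(\alpha-1)]$
is the solution of $q=\exp(-cq^{\alpha-1})$. Our results are the following,
where ``whp'' means with probability tending to one.

\medskip\noindent\textbf{Theorem 1.}
\emph{(i) Let $\alpha\ge2$ and $c\le c_*$. In every locally Poisson sequence
with average degree $c$, whp the core has $o(N)$ vertices and both $\tau$ and
$\nu$ equal $(x_c(c)+o(1))N$.}

\emph{(ii) Let $\alpha\ge3$ and $c>c_*$. There is $\delta=\delta(\alpha,c)>0$
such that, in every locally Poisson sequence with average degree $c$, whp
$\tau-\nu\ge\delta N$.}

\medskip\noindent\textbf{Theorem 2.}
\emph{Let $\alpha=2$. For every $c>0$ there is a locally Poisson sequence with
average degree $c$ whose core has $o(N)$ vertices whp.}
\medskip

Theorem 1(i) is a rigorous version, for the whole class, of the recursive
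analysis in Refs.~\cite{ks,bg,th}. The main result is Theorem 1(ii). It forces
a core of at least $\delta N$ vertices. Moreover, inserting or deleting one
vertex or one edge changes $\Gamma$ by at most one. An algorithm that covers
vertices of its own choice between leaf steps must therefore make at least
$\delta N$ such choices, and no seed of $o(N)$ modified vertices or edges can
start a wave that removes the core.

The theorem also applies to hypergraphs with strongly dependent edges.

\medskip\noindent\textbf{Corollary.}
\emph{Fix $r\ge3$, put $\alpha=\binom r2$, and suppose that
$\binom{n-2}{r-2}p^{\alpha-1}\to c\in(0,\infty)$. Let $\tau_r$ be the least
number of edges meeting all $r$-cliques of $G(n,p)$, and $\nu_r$ the largest
number of edge-disjoint $r$-cliques. Then $\tau_r/\nu_r\to1$ in probability if
and only if $c\le e/(\alpha-1)$. In that case both numbers are
$(x_c(c)+o(1))\binom n2p$ whp.}
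\medskip

For triangles this extends the range $c\le1/2$ of Ref.~\cite[Theorem~1.3]{kp}
to $c\le e/2$ and shows that the new range is optimal. To deduce it, let $\cX$
be the set of pairs in $\{1,\dots,n\}$, each of mass $-\ln(1-p)$, and let
$\kappa$ indicate that $\alpha$ pairs form an $r$-clique. Deleting $o(N)$
repeated points gives the clique hypergraph of $G(n,p)$. The first sufficient
condition is immediate. For the second, $j$ pairs spanning $i\ge3$ vertices
give an integral $O(n^{r-i}p^{\alpha-j})$, where $j\le\binom i2$ and
$p=\Theta(n^{-2/(r+1)})$. This is $O(p)$ if $i=r$, and
$O(n^{-(r-i)(i-2)/(r+1)})$ if $i<r$.

The proofs use two standard tools. First, vertex exposure shows that $\tau$ and
$\nu$ have variance $O(N)$, so it suffices to study their means. Second, for a
hypertree $F$ let $\E_F$ be the average over $G$ with a planted copy of $F$.
The positions of the copy have density $\prod_a\kappa(x_a)/m(F)$, its edges are
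present, and all other $\alpha$-sets are sampled as usual. We write $\E_o$ for
a planted vertex $o$. By the Mecke formula~\cite{lp}, the mean of a sum over
the labeled copies of $F$ equals $m(F)$ times the $\E_F$-mean of one term.

By Eq.~(\ref{eq:lp}), the number of further edges meeting a set
$A\subset V(F)$ has $k$-th factorial moment tending to $(c|A|)^k$. It therefore
vanishes with probability $e^{-c|A|}+o(1)$. Applying this to every hypertree
extending $F$, we see that the neighborhood of the planted copy has the same
limit as in the Erd\H{o}s-R\'enyi ensemble. This limit is $F$ with an
independent Poisson hypertree hanging at each vertex. In a Poisson hypertree,
every vertex has a Poisson number of child edges with mean $c$, and each child
edge contains $\alpha-1$ children.

We begin with Theorem 1(i). In a rooted hypertree, no vertex is $0$-forced. A
vertex is $j$-free if each of its child edges contains a $j$-forced child. It
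is $(j+1)$-forced if some child edge contains only $j$-free children. Both
classes grow with $j$, and they are disjoint. By induction, leaf steps strictly
below a free vertex delete all its child edges. For a forced vertex, such steps
turn one of its child edges into a leaf, and one more step isolates the vertex.

Suppose that a sufficiently large ball around $o$ in $G$ is a hypertree. If $o$
is free or forced, it is then not in the core. The steps strictly below $o$ are
also valid in $G-o$. Hence both $\tau(G)-\tau(G-o)$ and $\nu(G)-\nu(G-o)$ are
zero if $o$ is free, and one if $o$ is forced.

The root of a Poisson hypertree is $j$-free with probability $q_{2j+1}$ and is
not $j$-forced with probability $q_{2j}$, where
\[
q_0=1,\qquad q_{n+1}=\exp(-cq_n^{\alpha-1}).
\]
In the variable $q_n^{\alpha-1}$ this is the map $z\mapsto e^{-\Lambda z}$ with
$\Lambda=(\alpha-1)c$. The derivative of its second iterate is at most
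$\Lambda/e$, with equality at no more than one point. For $\Lambda\le e$ the
second iterate thus has a unique fixed point, so $q_n\to q(c)$ and the core has
vanishing density. Replacing $\lambda$ by $s\lambda$ gives a locally Poisson
sequence of average degree $cs^{\alpha-1}$. Differentiation in $s$ then yields
\[
\lim\frac{\E\tau}{N}=\lim\frac{\E\nu}{N}
=\int_0^1\bigl[1-q(cs^{\alpha-1})\bigr]ds .
\]
This equals Eq.~(\ref{eq:rs}), because $s[1-x_c(cs^{\alpha-1})]$ has derivative
$q(cs^{\alpha-1})$.

We next construct the example of Theorem 2. It uses the idea of spatial
coupling~\cite{kru}, with a one-sided window that makes the recursion
integrable. Let $\cX$ consist of two copies of $[0,L]$, each carrying $n$ times
the Lebesgue measure. A vertex at $s$ in the first copy and a vertex at $t$ in
the second are joined with probability $(c/n)e^{t-s}$ if $t<s$. There are no
other edges. For fixed $L$ and $n\to\infty$, the local limit is the
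corresponding multitype Poisson tree~\cite{bjr}.

In the first copy, let $x^-(s)$ and $x^+(s)$ be the limits, as $j\to\infty$, of
the probabilities of being $j$-free and of not being $j$-forced. Define
$y^\mp(t)$ likewise in the second copy. Put $(e^{-h_1},e^{-g_1})=(x^+,y^-)$ and
$(e^{-h_2},e^{-g_2})=(x^-,y^+)$, so that $h_1\le h_2$ and $g_1\ge g_2$. Both
pairs satisfy
\begin{align*}
h(s)&=c\int_0^se^{t-s-g(t)}\,dt,\\
g(t)&=c\int_t^Le^{t-s-h(s)}\,ds,
\end{align*}
and hence
\[
h'=ce^{-g}-h,\quad g'=g-ce^{-h},\quad h(0)=g(L)=0 .
\]
This system conserves $gh+ce^{-g}+ce^{-h}$. Comparing the values at $0$ and $L$
gives $g(0)=h(L)$, and therefore
\[
g_1(0)=h_1(L)\le h_2(L)=g_2(0)\le g_1(0).
\]
The two solutions have the same initial data, so they coincide. Almost every
root is thus free or forced, and the core has vanishing density for every $c$
and $L$. Now let $L\to\infty$ sufficiently slowly. The mean degrees
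$c(1-e^{-s})$ and $c(1-e^{t-L})$ are bounded and tend to $c$ in measure. An
edge that closes a cycle contributes a factor at most $c/n$ to $m(F)$. Hence
Eq.~(\ref{eq:lp}) holds, and Theorem 2 is proved.

The rest of the argument concerns Theorem 1(ii). Let $\alpha\ge3$ and $c>c_*$.
If no $\delta$ existed, concentration and a diagonal choice would give a
locally Poisson sequence with
\begin{equation}
\E\,\Gamma(G)=o(N).
\label{eq:ass}
\end{equation}
We assume this and derive a contradiction. For a hypergraph $H$, let $U(H)$ be
the set of vertices in no minimum cover, and $B(H)$ the set of vertices in
every minimum cover. Let $D(H)$ be the set of vertices missed by some maximum
matching. Then
\begin{equation}
\begin{split}
\tau(H)-\tau(H-v)&=1-\ind\{v\in U(H)\},\\
\nu(H)-\nu(H-v)&=1-\ind\{v\in D(H)\}.
\end{split}
\label{eq:inc}
\end{equation}
We show that Eq.~(\ref{eq:ass}) makes membership in $U$ a deterministic
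function of the local tree, which obeys the RS recursion. The instability of
that recursion then gives the contradiction. The passage to a limiting tree
follows the objective method~\cite{as}, and the last step is the bivariate
uniqueness argument of Ref.~\cite{ab}. Enforcing identities by a small
perturbation is familiar from spin-glass theory~\cite{gg}, although the
perturbation used here is of a different kind.

\begin{description}

\item[Step 1] We modify $o(N)$ vertices so that the two increments in
Eq.~(\ref{eq:inc}) have the same mean given any neighborhood.

Add an independent Poisson process of spare vertices with intensity $\lambda$,
and sample the edges meeting them by the same rule. Give every vertex an
independent label, uniform in $[0,1]$. Let $n_R$ be the mean number of vertices
within distance $R$ of a planted vertex in this larger hypergraph. By
Eq.~(\ref{eq:lp}), it is bounded for fixed $R$. Put
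$t_0=(\E\Gamma(G)/N)^{1/2}+1/N$, and let $R\to\infty$ so slowly that
$t_0n_{2R}\to0$. Let $\theta_v$ be the isomorphism type of the rooted $R$-ball
of $v$ in $G$, or in $G+v$ if $v$ is spare. Choose a finite set $\Theta$ of
types that contains $\theta_o$ whp.

Let $h:\Theta\to[-1,1]$, extended by zero, and let $0\le t\le t_0$. We form
$G_{h,t}$ from $G$ by deleting each $v\in G$ with label below $th(\theta_v)$
and inserting each spare $v$ with label below $-th(\theta_v)$. Define
\[
\Delta_\theta(h,t)=\E_o\bigl[\ind\{\theta_o=\theta\}
\bigl(\Gamma(G_{h,t}+o)-\Gamma(G_{h,t})\bigr)\bigr],
\]
where $o$ is planted after $G_{h,t}$ has been formed. Given everything except
the labels, the decisions are independent and their probabilities are linear in
$t$. Differentiation and the Mecke formula give
\[
\frac1N\frac{d}{dt}\E\Gamma(G_{h,t})
\le-\sum_{\theta\in\Theta}h(\theta)\Delta_\theta(h,t)+2tn_R .
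\]
The error term arises because planting a vertex of $G$ may change other
decisions, which requires a label below $t$ within distance $R$.

We integrate over $[0,t_0]$ and use $\Gamma\ge0$. For every $h$, some $t$ then
satisfies
\[
\sum_\theta h(\theta)\Delta_\theta(h,t)\le\epsilon
:=\frac{\E\Gamma(G)}{Nt_0}+2t_0n_R ,
\]
and $\epsilon\to0$. By the separation theorem in $\mathbb R^\Theta$, some
finite convex combination of the vectors $\Delta(h,t)$ has $\ell^1$ norm at
most $2\epsilon$. Draw $(h,t)$ independently according to this combination, and
put $G'=G_{h,t}$. We write $\omega$ for all the random data. The mean number of
modified vertices is at most $2t_0N$, so $\E\Gamma(G')=o(N)$.

For fixed $F$ and $r$, whp no label below $t_0$ lies within distance $R+r$ of a
planted copy of $F$. For a single vertex this follows from $t_0n_{2R}\to0$. For
general $F$ it follows by the Cauchy-Schwarz inequality, since the number of
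copies at a vertex has bounded second moment by Eq.~(\ref{eq:lp}). Thus whp
$G'$ agrees with $G$ near the copy, and deleting planted vertices commutes with
the construction of $G'$.

\item[Step 2] We pass to the limit and apply duality.

Let $C$ be a minimum cover of $G'$ with the largest total degree, and $M$ a
maximum matching of $G'$. Mark the ball around $o$ with $C$, $M$ and the sets
$U(G'-S)$, $D(G'-S)$ and $B(G'-S)$ for all subsets $S$ of the ball. Along a
subsequence, the marked balls of every radius converge in law. The limit is a
marked Poisson hypertree, whose unmarked version is denoted by $T$.

By the second moment bound, the marked neighborhoods under $\E_F$ converge as
well. Their limit is obtained by reweighting with the number of copies of $F$
at the root and choosing one of them. The same description applies when $F$ is
enlarged. Neither operation involves the marks, so conditional probabilities
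given $T$ do not depend on the rooting. Below, probabilities of marks refer to
these limits unless an error $o(1)$ is displayed. All increments of $\tau$ and
$\nu$ that we use are sums of marks by Eq.~(\ref{eq:inc}), so deterministic
relations among them pass to the limit.

Step 1 and Eq.~(\ref{eq:inc}) give
\begin{equation}
u(T):=\Pp(o\in U(G')\mid T)=\Pp(o\in D(G')\mid T).
\label{eq:u}
\end{equation}
We also put $b(T)=\Pp(o\in B(G')\mid T)$.

Let $\xi_v=\Pp(v\in C\mid T)$ and $\eta_a=\Pp(a\in M\mid T)$. They satisfy
$\sum_{v\in a}\xi_v\ge1$ and $\sum_{a\ni v}\eta_a\le1$. Writing $\E_a$ for a
planted edge and counting incidences in two ways, we have
\begin{align*}
\lim\frac{\E\tau(G')}{N}&=\E\xi_o\ge\E\Bigl[\xi_o\sum_{a\ni o}\eta_a\Bigr]\\
&=\frac c\alpha\E_a\Bigl[\eta_a\sum_{v\in a}\xi_v\Bigr]\\
&\ge\frac c\alpha\E_a\eta_a=\lim\frac{\E\nu(G')}{N}.
\end{align*}
The two ends are equal. Consequently, almost surely,
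\begin{equation}
\eta_a>0\ \Longrightarrow\ |C\cap a|=1 .
\label{eq:cs}
\end{equation}

\item[Step 3] We prove a cavity identity.

Let $F$ be a hypertree, $S\subset V(F)$, and $w\in V(F)\setminus S$ a vertex
all of whose edges in $F$ meet $S$. Let $T_w$ be the tree hanging at $w$. We
claim that
\begin{equation}
\begin{split}
\Pp(w\in U(G'-S)\mid T)&=u(T_w),\\
\Pp(w\in D(G'-S)\mid T)&=u(T_w),\\
\Pp(w\in B(G'-S)\mid T)&=b(T_w).
\end{split}
\label{eq:cav}
\end{equation}
Let $g$ be a bounded function of balls of fixed radius in the trees hanging at
the other vertices of $F$, and let $\bar g$ be its limiting mean. In the finite
system, the Mecke formula gives, for bounded $\Phi$,
\[
\frac{m(F)}N\E_F[g\,\Phi(\omega-S,w)]=\E_o[Y\Phi(\omega,o)].
\]
Here $Y$ is obtained by summing over the placements of $V(F)\setminus S$ in $G$
with $w=o$, and integrating over the positions of $|S|$ new points. The
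integrand is $g$ times the indicator that the edges of $F$ are present,
averaged over the edges meeting the new points.

We have $\E_oY\to\gamma^{|E(F)|}\bar g$. The square $Y^2$ counts pairs of such
copies with disjoint sets of new points. If the copies share a vertex other
than $o$, they reach it from $o$ through different edges. Their union then
contains a cycle, and these pairs contribute $o(1)$ by Eq.~(\ref{eq:lp}).
Otherwise the union is a hypertree, and its hanging trees are asymptotically
independent. Hence $\E_oY^2\to\gamma^{2|E(F)|}\bar g^2$, so $Y$ tends to a
constant in $L^2$. It follows that
\[
\E_F[g\,\Phi(\omega-S,w)]-\bar g\,\E_o\Phi\to0 .
\]
Take for $\Phi$ the indicator that the marked vertex lies in $U(G')$, $D(G')$
or $B(G')$, times a bounded function of a ball around it. By Step 1 and
Eq.~(\ref{eq:u}), this proves Eq.~(\ref{eq:cav}).

\item[Step 4] We derive two correlation inequalities. This is where
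$\alpha\ge3$ is used.

Designate some vertices of degree one in a hypertree $F$ as terminals
$w_1,w_2,\dots$, at most one in each edge. Let $S$ be the set of all other
vertices. We call the planted copy \emph{bare} if no further edge meets $S$. In
that case $T$ is determined by the trees $T_1,T_2,\dots$ hanging at the
terminals, which are independent Poisson hypertrees.

Let $z(\omega,x)$ be the probability that a new point at $x$ forms no edge with
vertices of $G$, and put $\sigma(dx)=e^cz(\omega,x)\lambda(dx)$. For bounded
$\Phi$,
\begin{multline}
\frac1N\E\!\!\sum_{w_1,w_2,\ldots\in G}\!\!\Phi(\omega,w_1,\dots)
\int\prod_{a}\frac{\kappa(x_a)}{\gamma}\prod_{i\in S}\sigma(dx_i)\\
=\E_F[\Phi(\omega-S,w_1,\dots)\mid\text{bare}]+o(1).
\label{eq:bare}
\end{multline}
This is again the Mecke formula. Each edge of $F$ has at least two vertices in
$S$, so the product of the factors $z$ is the probability that no edge has
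exactly one vertex in $S$. Coinciding terminals, and further edges with two or
more vertices in $S$, create cycles and contribute $o(1)$. Finally, the copy is
bare with probability $e^{-c|S|}+o(1)$.

The measure $\rho(d\omega,dx)=\Pp(d\omega)\sigma(dx)/N$ has total mass $1+o(1)$
by Eq.~(\ref{eq:bare}). For a set $X$ of vertices of $G$ determined by
$\omega$, and a nonnegative function $f$ of $(\omega,x)$, define
\begin{align*}
f_X(x)&=\frac1\gamma\sum_{w\in X}\int\kappa(x,w,x_3,\dots,x_\alpha)
\prod_{i\ge3}\sigma(dx_i),\\
\cK f(x)&=\frac1\gamma\int\kappa(x,x_2,\dots,x_\alpha)f(x_2)
\prod_{i\ge2}\sigma(dx_i),
\end{align*}
where the dependence on $\omega$ is suppressed.

First let $F$ be a star of $k$ edges with center $v$ and one terminal in each
edge. Let $\cA$ be a set of rooted trees determined by a ball of fixed radius.
Let $X$ consist of the vertices of $G$ outside $D(G')$ whose ball is in $\cA$.
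Jensen's inequality for $\int f_X^k\,d\rho$, with Eqs.~(\ref{eq:cav}) and
(\ref{eq:bare}), gives
\begin{multline}
\Pp\bigl(T_i\in\cA,\ w_i\notin D(G'-S)\text{ for all }i\mid\text{bare}\bigr)\\
\ge\bigl(\E[\ind_{\cA}(1-u)]\bigr)^k .
\label{eq:star}
\end{multline}
By approximation, this holds for every measurable $\cA$.

Next let $F$ be a path of odd length $\ell\ge3$. Its $i$-th edge consists of
$v_{i-1}$, $v_i$ and $\alpha-2$ vertices of degree one, and the terminals are
$v_0$ and $v_\ell$. Let $u_\ell(T)$ and $b_\ell(T)$ be the conditional
probabilities, given $T$, that both terminals lie in $U(G'-S)$ and in
$B(G'-S)$, respectively. We claim that
\begin{equation}
\E[u_\ell b_\ell\mid\text{bare}]\ge\bigl(\E[ub]\bigr)^2-2^{2-\ell}.
\label{eq:path}
\end{equation}

Put $d=\cK1$. Equation~(\ref{eq:bare}) for stars with one and two edges and no
terminals shows that $d\to1$ in $L^2(\rho)$. Define $\tilde\cK$ by replacing
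$\kappa$ with
\[
\tilde\kappa=\kappa/\max\{1,d(x_1),\dots,d(x_\alpha)\},
\]
and put $\tilde d=\tilde\cK1$. Then $\tilde d\le\min\{1,d\}$ and
$\int(d-\tilde d)d\rho\le\alpha\int(d-1)^+d\rho$, so $\tilde d\to1$ in
$L^2(\rho)$. The operator $\tilde\cK$ is self-adjoint on $L^2(\rho)$ with norm
at most one. Integrating $(\sum_if(x_i))^2$ against $\tilde\kappa$ gives
\[
0\le\alpha\langle f,\tilde df\rangle
+\alpha(\alpha-1)\langle f,\tilde\cK f\rangle .
\]
Since $\alpha\ge3$, the spectrum of $\tilde\cK$ lies in $[-1/2,1]$, and so does
that of $\tilde\cK\otimes\tilde\cK$.

Thus $J=(\tilde\cK\otimes\tilde\cK)^{\ell-2}+2^{2-\ell}$ is positive
semidefinite, and $J1=1+2^{2-\ell}+o(1)$ in $L^2$. For any $\psi$ with values
in $[0,1]$, the inequality
$\langle\psi,J\psi\rangle\langle1,J1\rangle\ge\langle\psi,J1\rangle^2$ yields
\begin{equation}
\langle\psi,(\tilde\cK\otimes\tilde\cK)^{\ell-2}\psi\rangle
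\ge\langle\psi,1\rangle^2-2^{2-\ell}-o(1).
\label{eq:spec}
\end{equation}

Partition the rooted trees into finitely many classes $\cA_j$, determined by a
ball of fixed radius, with probabilities $\pi_j>0$. Let $V_j$ be the set of
vertices of $G$ in the class $\cA_j$. The first two moments, computed from
Eq.~(\ref{eq:bare}), show that $f_{V_j}\to\pi_j$ in $L^2(\rho)$. Put
\[
f_j^U=\min\{1,f_{U(G')\cap V_j}/\pi_j\},
\]
and define $f_j^B$ likewise. The truncation changes the integrals by $o(1)$. By
Eqs.~(\ref{eq:cav}) and (\ref{eq:bare}), they therefore tend to
$\E[u\mid\cA_j]$ and $\E[b\mid\cA_j]$.

Truncation only decreases nonnegative functions, so Eq.~(\ref{eq:bare}) for the
path gives
\begin{multline*}
\E[u_\ell\mid\text{bare},\,T_1\in\cA_i,\,T_2\in\cA_j]\\
\ge\langle f_i^U,\tilde\cK^{\ell-2}f_j^U\rangle-o(1),
\end{multline*}
and the same holds for $b_\ell$ with $f^B$. We multiply the two bounds and sum
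with weights $\pi_i\pi_j$. Up to $o(1)$, the right side becomes the left side
of Eq.~(\ref{eq:spec}) with $\psi=\sum_j\pi_jf_j^U\otimes f_j^B$, and
\[
\langle\psi,1\rangle\to\sum_j\pi_j\E[u\mid\cA_j]\,\E[b\mid\cA_j].
\]
Letting $N\to\infty$ and then refining the partition proves Eq.~(\ref{eq:path})
by martingale convergence.

\item[Step 5] We show that $u(T)b(T)=0$ almost surely.

Consider a bare path of odd length $\ell=2k+1\ge3$, and put $H=G'-S$. The
vertices of $S$ needed to cover the path number $k+1$ if neither terminal is
covered, and $k$ otherwise. Hence
\[
\tau(G')-\tau(H)=k+\ind\{v_0,v_\ell\in U(H)\}.
\]
The increment $\nu(G')-\nu(H)$ is $k$ or $k+1$. In the second case, every
maximum matching contains all $k+1$ odd-numbered edges of the path.

Delete $v_1,\dots,v_{\ell-1}$ in this order, which leaves the rest of $S$
isolated. Apply Eqs.~(\ref{eq:inc}) and (\ref{eq:cav}) at each deletion, using
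the part of the path from $v_1$ to the current vertex. It follows that the two
increments have the same mean given $T$. The second case thus has conditional
probability $u_\ell(T)$. If $u_\ell(T)>0$, every odd-numbered edge has
$\eta_a>0$, and by Eq.~(\ref{eq:cs}) it contains exactly one vertex of $C$.

Suppose, on the other hand, that $v_0,v_\ell\in B(H)$. Then
$\tau(G')=\tau(H)+k$. The $k$ even-numbered edges are disjoint and lie in $S$,
so the restriction of $C$ to $H$ is a minimum cover. It therefore contains
$v_0$ and $v_\ell$. Since $C$ has the largest total degree, it also contains a
vertex of degree two from each even-numbered edge. Thus $C$ contains at least
$k+2$ of the vertices $v_0,\dots,v_\ell$, and some odd-numbered edge contains
two of them.

We conclude that $u_\ell b_\ell=0$ almost surely on bare paths. Letting
$\ell\to\infty$ in Eq.~(\ref{eq:path}) gives $\E[ub]=0$.

\item[Step 6] We show that $u(T)\in\{0,1\}$ almost surely.

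Otherwise, for some $k\ge2$ the set $\cA=\{1/k<u<1\}$ has positive probability.
Consider a bare star of $k$ edges with center $v$ and all $T_i\in\cA$. By
Eq.~(\ref{eq:inc}), the smallest cover of $G'-v$ that contains all terminals
has size $\tau(G'-v)+Z$, where
\[
Z=\sum_{i=1}^k\ind\{w_i\in U(G'-\{v,w_1,\dots,w_{i-1}\})\}.
\]
Equation~(\ref{eq:cav}), applied to the first $i$ edges of the star for each
$i$, gives $\E[Z\mid T]=\sum_iu(T_i)>1$. So $Z\ge2$ with positive conditional
probability.

A cover of $G'$ avoiding $v$ can be made to contain all terminals without
increasing its size. If $Z\ge2$, it has at least $\tau(G'-v)+2>\tau(G')$
vertices, and hence $v\in B(G')$. With $T$ rooted at $v$, we thus have $b(T)>0$
for almost all such stars. Step 5 gives $u(T)=0$.

However, if no terminal is in $D(G'-S)$, then no edge of the star can increase
the matching number, so $v\in D(G')$. By Eq.~(\ref{eq:star}), this happens with
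positive probability among the stars considered. This contradicts $u(T)=0$ by
Eq.~(\ref{eq:u}).

\item[Step 7] We reach the contradiction.

Apply Eq.~(\ref{eq:cav}) to a single edge at the root, with $S=\{o\}$. By Step
6, almost surely a child $w$ belongs to both $U(G'-o)$ and $D(G'-o)$ if
$u(T_w)=1$, and to neither if $u(T_w)=0$.

If some edge at $o$ has only children of the first kind, no minimum cover of
$G'-o$ meets it. Then $\tau(G')>\tau(G'-o)$, so $o\notin U(G')$. Otherwise
every edge at $o$ has a child outside $D(G'-o)$. Then $\nu(G')=\nu(G'-o)$, so
$o\in D(G')$. Therefore
\[
u(T)=\prod_{a\ni o}\Bigl(1-\prod_{w\in a\setminus\{o\}}u(T_w)\Bigr),
\]
and taking means shows that $\E u=q:=q(c)$.

Let $T$ and $T'$ be conditionally independent Poisson hypertrees given their
common ball of radius $r$, and put $s_r=\E[u(T)u(T')]$. Then $s_0=q^2$, and
$s_r\to\E u^2=q$ by martingale convergence. Counting the root edges that force
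$u=0$ in at least one of the two trees gives
\[
s_{r+1}=\exp\bigl[-c\,(2q^{\alpha-1}-s_r^{\alpha-1})\bigr].
\]
This map is strictly increasing and fixes $q$, so $s_r<q$ for all $r$. Its
derivative at $q$ is
\[
(\alpha-1)cq^{\alpha-1}=W((\alpha-1)c),
\]
which exceeds one because $c>c_*$. The fixed point is repelling, and $s_r$
cannot converge to it. This contradiction proves Theorem 1(ii).

\end{description}

To summarize, we have determined the best threshold of leaf removal over all
locally Poisson ensembles. It is infinite for $\alpha=2$, and for $\alpha\ge3$
it is exactly the value $e/(\alpha-1)$ found by Takabe and Hukushima. The
difference comes from the spectral bound in Step 4. On a graph, the two ends of
every edge may belong to opposite phases, so the corresponding operator can
have the eigenvalue $-1$. Three vertices of an edge cannot be pairwise
opposite. The two ends of a long odd path can then fall into the same phase,
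which prevents a cover and a matching from having nearly the same size.

Some limitations should be stated. The constant $\delta$ comes from a
compactness argument and is not explicit. The lower bound applies to reduction
rules that preserve $\tau-\nu$ and to certificates by matchings. It does not
show that the replica symmetry is broken, or that linear programming and other
algorithms fail. It is also restricted to ensembles with independent vertices
and conditionally independent edges. Determining the size of the gap near
$c_*$, and finding the ensembles that minimize it, are left for further study.

\end{document}
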